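# Logarithmic Regret for Safe Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a known linear system whose state and input must stay in a convex set at every step, while an adversary chooses the disturbances and strongly convex costs. The best previous regret bound is $\widetilde O(\sqrt T)$, and Li, Das and Li (2021) left open whether strong convexity permits a logarithmic rate. We show that the minimax regret against safe linear controllers is $\Theta(\log^2T)$, and we give an efficient algorithm with regret $O(\log^3T)$. Against $N$ arbitrary safe policies we obtain $O(\log T\cdot\log N)$, which is also tight. Hard constraints therefore cost exactly one factor of $\log T$. The upper bounds use the state-free advantages of Foster and Simchowitz (2020) to reduce safe control to online least squares, with no requirement that the regression algorithm move slowly.

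## 1 Introduction

Actuators saturate, batteries run empty, and vehicles must stay on the road. A controller that learns while it operates has to respect such limits from its first step. This paper determines how much that requirement slows learning in an adversarial environment.

We consider known dynamics
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,\tag{1}$$
with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, and disturbances in a bounded set $\mathcal W$. Write $y_t=(x_t,u_t)$ and fix a closed convex set $\mathcal Y$. A controller is *safe* if $y_t\in\mathcal Y$ for all $t\le T$ and all disturbance sequences. After choosing $u_t$, the learner pays $c_t(y_t)$ for a cost function it has not seen. It must be safe and keep the regret
$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^Tc_t(y_t)-\sum_{t=1}^Tc_t(y_t(\pi))$$
small for every $\pi$ in a class $\Pi$ of safe policies. Here $y_t(\pi)$ is the trajectory of $\pi$ under the same disturbances. We write $\mathrm{Reg}_T(\Pi)=\sup_{\pi\in\Pi}\mathrm{Reg}_T(\pi)$.

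**Fast rates under hard constraints.** Li, Das and Li (2021) introduced this problem. Assuming that some controller is strictly safe, they proved $\widetilde O(\sqrt T)$ regret for affine constraints and i.i.d. disturbances. They noted that strongly convex costs allow logarithmic regret without constraints, and left the constrained case open (see the discussion after their Corollary 1). Jiang, Hutchinson and Alizadeh (2025) obtained the same rate for convex constraints and adversarial disturbances.

Both methods keep a buffer at the boundary of $\mathcal Y$ that is proportional to the speed of the controller's parameters, and they pay for it in every round. With adversarial disturbances, the losses are only exp-concave in those parameters. For such losses, regret plus total movement can be as large as $T^{1/3}$ (Simchowitz, 2020).

### 1.1 Contributions

We answer the question with an algorithm called Relay and a matching lower bound.

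**Theorems 1 and 5 (informal).** *For strongly convex costs, the minimax regret of a safe learner against safe state feedback is $\Theta(\log^2T)$. Regret $O(\log^3T)$ is attainable efficiently.*

**What is the price of safety?** The table compares worst-case rates for strongly convex costs, with system parameters held fixed.

| Benchmark | No constraints (Xu, 2026) | Hard constraints, prior work | Hard constraints, this paper |
|---|---|---|---|
| State feedback | $O(\log T)$ | $\widetilde O(\sqrt T)$ | $\Theta(\log^2T)$ |
| $N$ arbitrary policies | $O(\log N)$ | – | $\Theta(\log T\cdot\log N)$ |

Both lower bounds hold for one fixed system with cost $\|x\|^2+\|u\|^2$ and four linear state constraints. The second holds for $\log_2N\le T^{1/3}$.

**Beyond strong convexity.** Our upper bounds need only that the curvature of the costs admit a stabilizing Riccati solution. This covers some singular and some nonconvex costs. Without that condition, the worst-case rate for a fixed convex quadratic cost becomes $\widetilde\Theta(T^{1/3})$ (Theorem 6).

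### 1.2 Our approach: Paying for safety through the regression targets

The starting point is an idea of Foster and Simchowitz (2020). In unconstrained linear-quadratic control, write each input as the Riccati feedback plus a *bias* $q$. The advantage of the clairvoyant optimal policy over that input is then a square $\|q-q_t^\star\|^2$ in which the state does not appear. The target $q^\star_t$ is essentially known $O(\log T)$ rounds later, so control becomes delayed regression. The regression algorithm's iterates may jump freely.

Under constraints, a jump between two safe policies can be unsafe. We handle this in two steps.

First, we show that control can be handed from any safe policy to any other within $O(\log T)$ rounds. The buffer is built only when needed, and its total cost is proportional to how much the two policies disagree on the realized disturbances. The reduction already waits this long for its targets, so the handover does not change the order of the delay.

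Second, we charge the disagreement to the regression algorithm. We shift the targets of two consecutive proposals by equal and opposite vectors. The shifts cancel for every fixed comparator. For the learner, they add up to a multiple of the disagreement. A bound on square-loss regret therefore pays for both learning and safety.

### 1.3 Related work

**Unconstrained control.** Agarwal et al. (2019a) introduced adversarial online control and disturbance-action policies. Polylogarithmic regret was proved by Agarwal et al. (2019b) for stochastic noise, by Foster and Simchowitz (2020) for known quadratic costs, and by Simchowitz (2020) for adversarial strongly convex costs. Xu (2026) obtains the rates in the table by tracking averages of counterfactual trajectories. We also track such averages. None of these results enforces constraints.

**Constrained control.** Beyond the two papers above, Liu, Yang and Ying (2023) treat adversarial and static constraints with polynomial regret, and Asgari (2026) finds the optimal $\sqrt T$ rate for convex costs in scalar storage. Ramasubramanian et al. (2020) obtain logarithmic regret when safety means an $\mathcal H_\infty$ bound rather than a pointwise constraint.

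Our handover rule draws on three known devices:

- shrinking toward a strictly safe policy (Li et al., 2021; Jiang et al., 2025);
- error tubes (Mayne et al., 2005);
- reference governors, which limit how fast a reference moves (Gilbert et al., 1995), and which Nonhoff et al. (2026) combine with online optimization.

**Delay and memory.** Blocking and interleaving copies of a learner are standard (Arora et al., 2012; Joulani et al., 2013). Our target shifts can be viewed as a linearization of a movement penalty, in the spirit of the memory-to-delay reduction of Abdullah et al. (2026). Holding a random label fixed over a block is a familiar lower-bound device (Kumar et al., 2023; Asgari, 2026). In our construction, a fixed constraint set makes the length of that block grow like $\log T$.

### 1.4 Preliminaries

**Policies.** The horizon $T\ge2$ is known. The learner recovers $w_t$ from $x_{t+1}$. A policy specifies $u_t(\pi)$ as a function of $w_{1:t-1}$, and every causal feedback law has this form. A convex combination of policies averages their inputs, and by (1) it averages their trajectories.

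Fix $R\ge1$. A policy is *admissible* if it is safe and always satisfies $\|y_t(\pi)\|\le R$. Admissible policies form a convex set. As in the prior work, we assume strict feasibility.

**Assumption 1 (margin).** The learner knows $\delta\in(0,1]$ and an admissible policy $\pi^\circ$ such that the ball of radius $\delta$ around $y_t(\pi^\circ)$ always lies in $\mathcal Y$.

**Assumption 2 (curvature).** There is a known symmetric matrix $Q$ such that, whenever $\|y_t\|\le R+1$, the learner receives a vector $g_t$ with $\|g_t\|\le L$ and
$$c_t(y)\ge c_t(y_t)+\langle g_t,y-y_t\rangle+(y-y_t)^\top Q(y-y_t)\quad\text{for all }\|y\|\le R.$$

**Assumption 3 (Riccati solution).** There are a symmetric matrix $P$, a matrix $\Sigma\succ0$ and a gain $K_\infty$ such that $A_\infty=A-BK_\infty$ has spectral radius below one and, for all $y=(x,u)$,
$$y^\top Qy+(Ax+Bu)^\top P(Ax+Bu)-x^\top Px=\|\Sigma^{1/2}(u+K_\infty x)\|^2.\tag{2}$$

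For $\alpha$-strongly convex costs, take $Q=\frac\alpha2I$ and let $g_t$ be a subgradient. Assumption 3 then holds for every stabilizable $(A,B)$, because (2) is the discrete algebraic Riccati equation (Bertsekas, 2005). The matrix $Q$ may also be indefinite. For example, $x_{t+1}=u_t+w_t$ with cost $2x^2-u^2$ satisfies (2) with $P=2$, $\Sigma=1$ and $K_\infty=0$.

**Safe state feedback.** For $\kappa_0\ge1$ and $\gamma\in(0,1)$, let
$$\mathcal K=\big\{K:\ u=-Kx\text{ is safe},\ \|K\|\le\kappa_0,\ \|(A-BK)^i\|\le\kappa_0\gamma^i\ \text{for all }i\ge0\big\}.$$
For suitable parameters this contains the benchmarks of Li et al. and Jiang et al. When competing with $\mathcal K$, we take $R$ large enough to cover its members and the policies of Appendix A. A polynomial in $\kappa_0$, $(1-\gamma)^{-1}$, $\|B\|$ and the radius of $\mathcal W$ suffices.

**Notation.** Norms are Euclidean or operator norms unless marked otherwise. Let $E$ be the map $x\mapsto(x,-K_\infty x)$. Fix $\kappa\ge1$ and $\rho\in(0,1)$ with $\|EA_\infty^i\|\le\kappa\rho^i$ for all $i\ge0$.

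The symbol $O_\star$ hides polynomial dependence on $R,L,\delta^{-1},\kappa,(1-\rho)^{-1}$, on the norms of $A,B,P,\Sigma,\Sigma^{-1}$, and on the parameters of $\mathcal K$ and $\mathcal W$ listed above. Set
$$\varepsilon=\frac{(1-\rho)\delta}{2+2\kappa R},\qquad h=\Big\lceil\frac{\log T}{\log(1+\varepsilon)}\Big\rceil+\Big\lceil\frac{2\kappa R}{\varepsilon}\Big\rceil=O_\star(\log T).$$
Since $\rho\le1-\varepsilon\le(1+\varepsilon)^{-1}$, we have $\rho^h\le1/T$. Split the rounds into consecutive blocks $I_1,\dots,I_J$ of length $h$, the last possibly shorter, and put $I_0=I_{J+1}=\emptyset$.

### 1.5 Organization

Section 2 presents Relay and its guarantees. Section 3 proves the handover theorem on which they rest. Section 4 proves the lower bounds, and Section 5 treats degenerate costs. The appendices contain the remaining proofs.

## 2 Relay: Logarithmic regret under hard constraints

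Relay works with a convex set $\Theta$ of admissible policies. It uses a *regression oracle*, which is any online algorithm that proposes an element of $\Theta$ and then receives a square loss. There are three ingredients.

1. Advantages turn control regret into square-loss regret (Section 2.1).
2. A handover rule follows one proposal per block without leaving $\mathcal Y$ (Section 2.2).
3. Shifted targets make the oracle pay for the handovers (Section 2.3).

> **Algorithm 1 (Relay).** Start three copies of the oracle. For $j=1,\dots,J$:
>
> 1. If $j\ge4$, give the loss $f_{j-3}$ defined in (6) to copy $j\bmod3$.
> 2. Obtain a proposal $\pi_j\in\Theta$ from that copy.
> 3. During $I_j$, choose inputs by the handover rule (Algorithm 2).

**Theorem 1.** *Under Assumptions 1–3, Relay is safe and has the following guarantees.*

*(a) With exponential weights on a finite subset of $\mathcal K$ as its oracle, $\mathrm{Reg}_T(\mathcal K)\le O_\star(d_xd_u\log^2T)$.*

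*(b) If $\pi^\circ\in\mathcal K$, then with a ridge regression oracle, $\mathrm{Reg}_T(\mathcal K)\le O_\star(d_xd_u\log^3T)$. This version solves one convex program in $O_\star(d_xd_u\log T)$ variables per block. When $\mathcal Y$ is a polyhedron and $\mathcal W$ is a cube, the program has an explicit description of size polynomial in $T$, the dimensions and the number of facets.*

Part (a) follows from a bound for arbitrary classes, which may contain nonlinear controllers.

**Theorem 2.** *Let $\Pi$ be a class of admissible policies. Suppose there are $N\ge2$ admissible policies such that each $\pi\in\Pi$ has one of them, $\pi'$, with $\|y_t(\pi)-y_t(\pi')\|\le\zeta$ for all $t$ and all disturbances. Under Assumptions 1–3, Relay with exponential weights on these $N$ policies is safe and satisfies*
$$\mathrm{Reg}_T(\Pi)\le O_\star(\log T\cdot\log N+\zeta T).$$

### 2.1 Advantages for adversarial costs

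Define the learner's bias as $q_t=\Sigma^{1/2}(u_t+K_\infty x_t)$, and define $q_t(\pi)$ likewise. Any two trajectories driven by the same disturbances satisfy
$$y_t-y_t'=\sum_{i=0}^{t-1}G_i(q_{t-i}-q'_{t-i}),\tag{3}$$
where $G_0q=(0,\Sigma^{-1/2}q)$ and $G_i=EA_\infty^{i-1}B\Sigma^{-1/2}$ for $i\ge1$. We have $\sum_i\|G_i\|=O_\star(1)$ and $\sum_{i>h}\|G_i\|=O_\star(1/T)$. Put
$$v_t=\sum_{i=0}^{\min(h,T-t)}G_i^\top g_{t+i},\qquad q_t^\star=q_t-\tfrac12v_t,\qquad\mathbf A_t(q)=\|q-q_t^\star\|^2.$$
This is the truncated advantage of Foster and Simchowitz, formed for the quadratic minorants in Assumption 2. It is known after round $t+h$.

**Lemma 2.1.** *If $\|y_t\|\le R+1$ for all $t$, then every admissible $\pi$ satisfies*
$$\mathrm{Reg}_T(\pi)\le\sum_{t=1}^T\big[\mathbf A_t(q_t)-\mathbf A_t(q_t(\pi))\big]+O_\star(1).$$

*Proof.* Let bars denote differences from $\pi$, so that $\bar y_t=y_t-y_t(\pi)$. Assumption 2 gives
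$$\mathrm{Reg}_T(\pi)\le\sum_t\big[\langle g_t,\bar y_t\rangle-\bar y_t^\top Q\bar y_t\big].$$
The differences obey $\bar x_{t+1}=A\bar x_t+B\bar u_t$ with $\bar x_1=0$. Summing (2) therefore gives
$$\sum_t\bar y_t^\top Q\bar y_t=\sum_t\|\bar q_t\|^2-\bar x_{T+1}^\top P\bar x_{T+1}\ge\sum_t\|\bar q_t\|^2-O_\star(1).$$
Substituting (3), exchanging the sums and bounding the terms with $i>h$ gives
$$\sum_t\langle g_t,\bar y_t\rangle\le\sum_t\langle v_t,\bar q_t\rangle+O_\star(1).$$
Finally, $\langle v_t,\bar q_t\rangle-\|\bar q_t\|^2=\mathbf A_t(q_t)-\mathbf A_t(q_t(\pi))$. ∎

### 2.2 Safe handovers

The next theorem, proved in Section 3, does not require consecutive proposals to be close.

**Theorem 3.** *Suppose Assumption 1 holds. Let $\pi_1,\dots,\pi_J$ be any admissible policies, with $\pi_j$ chosen at the start of $I_j$. Then Algorithm 2 ensures $y_t\in\mathcal Y$ and $\|y_t\|\le R+1$ for all $t$, and*
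$$\sum_{j=1}^J\sum_{t\in I_j}\|y_t-y_t(\pi_j)\|\le O_\star(1)\Big(1+\sum_{j=2}^J\sum_{t\in I_j}\|y_t(\pi_j)-y_t(\pi_{j-1})\|\Big).\tag{4}$$

To express this through biases, define the *disagreement* for $2\le j\le J$ by
$$\Delta_j=\sum_{t\in I_{j-1}\cup I_j}\|q_t(\pi_j)-q_t(\pi_{j-1})\|,\qquad\Delta=\sum_{j=2}^J\Delta_j.$$
Apply (3) to the right side of (4). For $t\in I_j$, lags $i\le h$ involve only rounds in $I_{j-1}\cup I_j$, and they contribute $O_\star(\Delta_j)$ over the block. Longer lags contribute $O_\star(1/T)$ per round. The map $y\mapsto q$ is linear with norm $O_\star(1)$. Hence, for a known constant $C_1=O_\star(1)$ that does not depend on the proposals,
$$\sum_j\sum_{t\in I_j}\|q_t-q_t(\pi_j)\|\le C_1(1+\Delta).\tag{5}$$

### 2.3 Shifting the targets

Let $D=O_\star(1)$ bound $\|q_t\|$, $\|q_t^\star\|$ and $\|q_t(\pi)\|$ for all admissible $\pi$. On the ball of radius $D$, the function $\mathbf A_t$ is $4D$-Lipschitz and at most $4D^2$. Set $\Gamma=4D(1+3C_1)$.

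For $2\le j\le J$ and $t\in I_{j-1}\cup I_j$, let $n_{j,t}$ be the unit vector along $q_t(\pi_j)-q_t(\pi_{j-1})$. Set $n_{j,t}=0$ if this difference vanishes, and also for all other pairs $(j,t)$. On the window $N_j=I_{j-1}\cup I_j\cup I_{j+1}$, define
$$f_j(\pi)=\sum_{t\in N_j}\Big\|q_t(\pi)-q_t^\star+\frac\Gamma2\,(n_{j,t}-n_{j+1,t})\Big\|^2.\tag{6}$$
This loss is known by the end of block $j+2$, so Algorithm 1 is causal. On admissible policies,
$$0\le f_j\le F:=3h(2D+\Gamma)^2=O_\star(\log T).$$

**Theorem 4.** *Under Assumptions 1–3, Relay is safe with any oracle, and every admissible $\pi$ satisfies*
$$\mathrm{Reg}_T(\pi)\le\frac13\sum_{j=1}^J\big[f_j(\pi_j)-f_j(\pi)\big]+O_\star(\log T).$$

*Proof.* Safety is part of Theorem 3. Let
$$S=\sum_j\sum_{t\in I_j}\big[\mathbf A_t(q_t(\pi_j))-\mathbf A_t(q_t(\pi))\big].$$
Lemma 2.1 and (5) give
$$\mathrm{Reg}_T(\pi)\le S+4DC_1\Delta+O_\star(1).\tag{7}$$
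Expanding the squares in (6) gives $\sum_j[f_j(\pi_j)-f_j(\pi)]=U+\Gamma V$, where
$$U=\sum_j\sum_{t\in N_j}\big[\mathbf A_t(q_t(\pi_j))-\mathbf A_t(q_t(\pi))\big],$$
$$V=\sum_j\sum_{t\in N_j}\langle n_{j,t}-n_{j+1,t},\,q_t(\pi_j)-q_t(\pi)\rangle.$$

Both $n_{j,t}$ and $n_{j+1,t}$ vanish for $t\notin N_j$, so the inner sum in $V$ may run over all $t$. Since $n_{1,t}=n_{J+1,t}=0$, summation by parts in $j$ removes the comparator:
$$V=\sum_{j=2}^J\sum_t\langle n_{j,t},\,q_t(\pi_j)-q_t(\pi_{j-1})\rangle=\Delta.$$

In $U$, a round $t\in I_j$ appears with the proposals $\pi_{j-1},\pi_j,\pi_{j+1}$, when these exist. Replacing each by $\pi_j$ changes $U$ by at most $4D\Delta$ in total. Every round outside the first and last blocks appears three times, and the others appear at least once. Hence $U\ge3S-4D\Delta-16D^2h$. By the choice of $\Gamma$,
$$U+\Gamma V\ge3(S+4DC_1\Delta)-16D^2h.$$
Comparing with (7) proves the theorem. ∎

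### 2.4 Choosing the oracle

*Proof of Theorem 2.* Let $\Theta$ be the convex hull of the $N$ policies. Each copy proposes their average, with weights proportional to $\exp(-\text{past loss}/(2F))$.

The map $z\mapsto e^{-\|z\|^2/(2F)}$ is concave on $\{\|z\|^2\le F\}$, and $q_t(\cdot)$ is affine. By Jensen's inequality, step $j$ multiplies the total weight by at most $e^{-f_j(\pi_j)/(2F)}$. Each copy therefore has regret at most $2F\log N$ against each of the $N$ policies. This is the standard argument of Cesa-Bianchi and Lugosi (2006, Section 3.3).

Replacing $\pi'$ by $\pi$ changes $\sum_jf_j$ by $O_\star(\zeta T)$. Theorem 4 now gives the claim. ∎

Appendix A derives Theorem 1(a) by covering $\mathcal K$, and constructs the oracle for Theorem 1(b).

## 3 Proving Theorem 3: Handovers without violations

The learner tracks a mixture of the old proposal, the new proposal and $\pi^\circ$. The weight $\lambda_t$ on $\pi^\circ$ is its buffer. We prove three facts in turn.

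1. Every handover finishes within its block.
2. The tracking error always fits inside the buffer.
3. The total buffer is bounded by the realized gap between proposals.

The proof uses only that $K_\infty$ is stabilizing. We measure states in the norm $|e|=\sup_{i\ge0}\rho^{-i}\|EA_\infty^ie\|$, which satisfies
$$\|Ee\|\le|e|\le\kappa\|e\|,\qquad|A_\infty e|\le\rho|e|.$$

> **Algorithm 2 (Handover).** Set $\lambda_0=1/T$ and $\pi_0=\pi_1$. In round $t\in I_j$:
>
> 1. Let $d_t=|x_t(\pi_j)-x_t(\pi_{j-1})|$. Let $\nu=1$ if $t$ starts the block, and $\nu=\nu_{t-1}$ otherwise.
> 2. If $\nu d_t\le\varepsilon\lambda_{t-1}$, the round is *free*. Set $\nu_t=0$ and $\lambda_t=\max\{\lambda_{t-1}/(1+\varepsilon),\,1/T\}$.
> 3. Otherwise the round is *stalled*. Set $\nu_t=\nu-\varepsilon\lambda_{t-1}/d_t$ and $\lambda_t=\min\{(1+\varepsilon)\lambda_{t-1},\,1\}$.
> 4. Form the policies $\chi_t=\nu_t\pi_{j-1}+(1-\nu_t)\pi_j$ and $\psi_t=(1-\lambda_t)\chi_t+\lambda_t\pi^\circ$.
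> 5. Play $u_t=u_t(\psi_t)-K_\infty e_t$, where $e_t=x_t-x_t(\psi_t)$.

Throughout, $\lambda_t\in[1/T,1]$, $|\lambda_t-\lambda_{t-1}|\le\varepsilon\lambda_{t-1}$, and $d_t\le2\kappa R$.

### 3.1 Handovers finish on time

Suppose all $h$ rounds of a full block stall. The first $\lceil\log T/\log(1+\varepsilon)\rceil$ rounds raise $\lambda$ to $1$. Each of the remaining $\lceil2\kappa R/\varepsilon\rceil$ rounds lowers $\nu$ by at least $\varepsilon/(2\kappa R)$, so $\nu$ ends at or below zero. This is impossible, because a stalled round leaves $\nu_t>0$.

Thus some round is free, and $\nu_t=0$ from then until the block ends. Each full block $I_j$ ends with $\chi_t=\pi_j$. It follows that $\chi_{t-1}=\nu\pi_{j-1}+(1-\nu)\pi_j$ for every $t\ge2$ in $I_j$, including the first round of the block. Consequently,
$$|x_t(\chi_t)-x_t(\chi_{t-1})|=(\nu-\nu_t)d_t\le\varepsilon\lambda_{t-1}.\tag{8}$$

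### 3.2 The error stays inside the buffer

We show by induction that $|e_t|\le\delta\lambda_t$. Initially $e_1=0$. For $t\ge2$, the choice of input gives
$$e_t=A_\infty e_{t-1}-\big[x_t(\psi_t)-x_t(\psi_{t-1})\big].$$
The bracket equals
$$(1-\lambda_t)\big[x_t(\chi_t)-x_t(\chi_{t-1})\big]+(\lambda_t-\lambda_{t-1})\big[x_t(\pi^\circ)-x_t(\chi_{t-1})\big].$$
By (8) and the definition of $\varepsilon$,
$$|e_t|\le(\rho\delta+\varepsilon+2\kappa R\varepsilon)\lambda_{t-1}=(\delta-\varepsilon)\lambda_{t-1}\le\delta(1-\varepsilon)\lambda_{t-1}\le\delta\lambda_t.$$

Now write
$$y_t=y_t(\psi_t)+Ee_t=(1-\lambda_t)\,y_t(\chi_t)+\lambda_t\big(y_t(\pi^\circ)+Ee_t/\lambda_t\big).\tag{9}$$
The point $y_t(\chi_t)$ lies in $\mathcal Y$ because $\chi_t$ is admissible. The point in parentheses lies in $\mathcal Y$ by Assumption 1. Hence $y_t\in\mathcal Y$, and $\|y_t\|\le R+1$.

### 3.3 Bounding the total buffer

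In a stalled round $\varepsilon\lambda_{t-1}<d_t$, so $\lambda_t\le2d_t/\varepsilon$. In both kinds of round, therefore,
$$\lambda_t\le\frac{\lambda_{t-1}}{1+\varepsilon}+\frac1T+\frac{2d_t}\varepsilon.$$
Summing and rearranging gives
$$\sum_t\lambda_t\le\frac4\varepsilon+\frac4{\varepsilon^2}\sum_td_t.$$
For $t\in I_j$, equation (9) gives
$$\|y_t-y_t(\pi_j)\|\le(1+2R)\lambda_t+\|y_t(\pi_j)-y_t(\pi_{j-1})\|.$$
Since $d_t\le\kappa\|y_t(\pi_j)-y_t(\pi_{j-1})\|$, summing proves (4). ∎

## 4 The price of safety

The logarithmic length of a handover is unavoidable. We construct a system in which a buffer is costly to hold, can at most double in each round, and is needed to revise a decision.

**Theorem 5.** *There is a fixed instance with $d_x=12$, $d_u=2$, $\mathcal W=[-1,1]^{12}$, four linear state constraints and cost $\|x\|^2+\|u\|^2$ that satisfies Assumptions 1–3 with $\pi^\circ\in\mathcal K$. For this instance, the following hold with a constant $c>0$ and all large $T$.*

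*(a) Every safe learner, possibly randomized, has $\mathbb E\,\mathrm{Reg}_T(\mathcal K)\ge c\log^2T$ on some fixed disturbance sequence.*

*(b) For each integer $1\le n\le T^{1/3}$ there is a class of $2^n$ admissible policies against which every safe learner has expected regret at least $cn\log T$ on some fixed sequence.*

### 4.1 The instance

Write $u=(a,b)$ and $x=(\omega,f,z,s)$, with $\omega,f\in\mathbb R$, $z\in\mathbb R^7$ and $s\in\mathbb R^3$. Each coordinate receives its own disturbance in $[-1,1]$:
$$\begin{aligned}(\omega,f)_{t+1}&=\text{disturbance},\\ z_{t+1}&=(\omega_t-2a_t,\ f_t+b_t,\ f_t-b_t,\ \omega_t-a_t,\ a_t,\ 12a_t,\ b_t)+\text{disturbance},\\ s_{t+1}&=(z_t^1,z_t^2,z_t^3)+\text{disturbance}.\end{aligned}$$
Superscripts index coordinates. The constraints are
$$z^4\le2,\qquad z^5+s^1\le4,\qquad z^4+z^2+s^3\le7,\qquad z^4+z^3+s^2\le7.$$
Substitute the dynamics, taking quantities at time $0$ to be zero. The constraints hold at time $t+1$ whenever
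$$\omega_t-a_t\le1,\qquad a_t-2a_{t-1}+\omega_{t-1}\le1,\qquad|b_t-b_{t-1}|+f_t+f_{t-1}+\omega_t-a_t\le3.\tag{10}$$
For $t\ge2$, these conditions are also necessary if the disturbances on $z^1,\dots,z^5$ and $s$ always equal $1$.

Let $\pi^\circ$ play $(a,b)=(\omega/2,0)$. It satisfies (10) with slack $1/2$. The constraint normals have length at most $\sqrt3$, so Assumption 1 holds with $\delta=1/4$.

For $|\theta|\le1$, let $K_\theta$ play $(a,b)=(0,\theta f)$. It is safe because $|f_t-f_{t-1}|+f_t+f_{t-1}\le2$.

All of these closed loops have uniformly bounded norm and satisfy $(A-BK)^3=0$. The controllers therefore lie in $\mathcal K$ for $\gamma=1/2$ and a numerical constant $\kappa_0$. Assumptions 2 and 3 hold with $Q=I$.

### 4.2 The adversary

At time $t$, the disturbance on $f$ is $f_{t+1}$, the disturbance on $z^7$ is $-r_t$, and all others equal $1$. The learner thus knows $f_{1:t}$ and $r_{1:t-1}$ when it chooses $u_t$.

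Let $H=\lfloor\frac14\log_2T\rfloor$. Pack rounds $2,\dots,T-2$ with disjoint slots $\{\tau,\dots,\tau+H\}$. Each slot independently contains a *burst* with probability $T^{-1/2}$. In the $k$th burst, rounds $\tau+1,\dots,\tau+H$ have $f_t=1$ and $r_t=\xi_k$. The labels $\xi_k\in\{0,1\}$ are independent of the burst times. All other rounds have $f_t=r_t=0$.

The number $Z$ of bursts is binomial with mean of order $\sqrt T/\log T$. Hence $\Pr(Z\ge T^{1/3})\ge1/2$ for large $T$.

By (10), a safe learner has $a_t\ge0$ for $2\le t<T$. It also has $a_t\le2a_{t-1}$ for $3\le t<T$, and $|b_t-b_{t-1}|\le a_t$ whenever $f_t=f_{t-1}=1$. Throughout a burst, therefore,
$$|b_t-b_{\tau+1}|\le2^{H+1}a_\tau.\tag{11}$$

### 4.3 Proof of Theorem 5

Assign to round $t$ the cost $\|u_t\|^2+\|z_{t+1}\|^2+\|s_{t+2}\|^2$. For $2\le t\le T-2$, dropping time indices on the right,
$$z_{t+1}=(2-2a,\ 1+f+b,\ 1+f-b,\ 2-a,\ 1+a,\ 1+12a,\ b-r),$$
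$$s_{t+2}=(3-2a,\ 2+f+b,\ 2+f-b).$$
Up to terms that do not involve the inputs, the assigned cost is
$$2a_t+155a_t^2+\varphi(b_t,r_t),\qquad\varphi(b,r)=6b^2-2rb=\tfrac16\big[(6b-r)^2-r^2\big].$$
The cost of $(\omega,f)$ is the same for all controllers. The $O(1)$ unassigned boundary terms are nonnegative for the learner and bounded for our comparators.

Let $\hat b_k$ be the learner's input $b_{\tau+1}$ in the $k$th burst, clipped to $[0,1/6]$. Given the burst times and the learner's random seed, it depends only on $\xi_1,\dots,\xi_{k-1}$. Clipping does not increase $\varphi(\cdot,\xi_k)$, which is $2$-Lipschitz on $[0,1/6]$. By (11),
$$\sum_{t=\tau+1}^{\tau+H}\varphi(b_t,\xi_k)\ge H\varphi(\hat b_k,\xi_k)-H2^{H+2}a_\tau.$$

The input $a_\tau$ is independent of whether its slot contains a burst. Summed over bursts, the subtracted terms therefore have expectation at most
$$H2^{H+2}T^{-1/2}\,\mathbb E\sum_{t=2}^{T-2}a_t\le2\,\mathbb E\sum_{t=2}^{T-2}a_t$$
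for large $T$. The linear cost $2a_t$ covers this amount. If the expectation is infinite, so is the expected regret.

Outside bursts, $\varphi(b_t,0)\ge0$. Consider a comparator that plays $a=0$ always, $b=\theta_k\in[0,1/6]$ in burst $k$, and $b=0$ otherwise. Against it,
$$\mathbb E\,\mathrm{Reg}_T\ge H\,\mathbb E\sum_{k=1}^Z\big[\varphi(\hat b_k,\xi_k)-\varphi(\theta_k,\xi_k)\big]-O(1).\tag{12}$$

*Part (a).* Draw $p$ uniformly from $[0,1]$, let the labels be independent Bernoulli$(p)$ given $p$, and compare with $K_{p/6}$. Given the burst times, the $k$th term in (12) has expectation $\frac16\mathbb E(6\hat b_k-p)^2$. The Bayes risk for estimating $p$ from $k-1$ labels is $1/(6(k+1))$. Hence
$$\mathbb E\,\mathrm{Reg}_T(\mathcal K)\ge\frac H{36}\,\mathbb E\sum_{k=1}^Z\frac1{k+1}-O(1)=\Omega(\log^2T).$$

*Part (b).* Let $k(t)$ count the rounds $i\le t$ with $f_{i-1}=0$ and $f_i=1$. For $\sigma\in\{0,1\}^n$, extended by zeros to all other indices, let $\pi_\sigma$ play $(0,\sigma_{k(t)}f_t/6)$. Its coefficient changes only when $f_{t-1}=0$. Thus $|b_t-b_{t-1}|\le|f_t-f_{t-1}|$ for all disturbances, and $\pi_\sigma$ is safe.

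Let the first $n$ labels be fair coins and the rest zero, and compare with $\sigma=\xi_{1:n}$. Given the burst times, each term of (12) with $k\le n$ has expectation at least $1/24$. Later terms are nonnegative. The expected regret is at least $Hn/48-O(1)$.

In both parts, some realization of the disturbances attains the average. ∎

**Assumption 1 cannot be dropped.** Add the constraint $z^5\le1$. Every $K_\theta$ remains safe, but our adversary now forces $a_t=0$ for $2\le t<T$. One burst of length $T-O(1)$ with a fair label then gives regret $\Omega(T)$.

## 5 Degenerate costs

Assumption 3 can fail for a convex quadratic cost, for instance when constant inputs are free. Polynomial regret can then be unavoidable.

**Theorem 6.** *(a) Suppose $(A,B)$ is stabilizable, Assumption 1 holds, and $c_t(y)=\|Cy\|^2$ for a known matrix $C$. There is a safe learner with regret $O(T^{1/3}(\log N+\log^2T))$ against any $N$ admissible policies, and one with regret $O(T^{1/3}\log^2T)$ against $\mathcal K$. The constants depend on the instance.*

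*(b) There is such an instance, with the single constraint $|u|\le1$, on which every safe learner has worst-case expected regret $\Omega(T^{1/3})$ against two members of $\mathcal K$.*

The example in (b) is minimum-variance control of a saturating plant with a zero on the unit circle. Both parts are proved in Appendix B.

## 6 Conclusion

Hard constraints are compatible with polylogarithmic regret under adversarial disturbances and costs. Their worst-case price is a factor of $\log T$, the time needed to rebuild a depleted safety margin.

Several questions remain. Our optimal algorithm enumerates $T^{O(d_xd_u)}$ controllers, while the efficient one loses a further logarithm. Can one algorithm be both optimal and efficient? Our lower bound uses disturbances that are correlated in time. Does the extra logarithm disappear for i.i.d. noise? The optimal dependence on dimension and on $\delta$ is also open.

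## Appendix A: Proofs from Section 2

### A.1 Proof of Theorem 1(a)

For $K,K'\in\mathcal K$, the difference $\bar x_t=x_t(K)-x_t(K')$ obeys
$$\bar x_{t+1}=(A-BK)\bar x_t+B(K'-K)x_t(K').$$
Hence $\|y_t(K)-y_t(K')\|\le O_\star(\|K-K'\|)$. A maximal $1/T$-separated subset of $\mathcal K$ consists of safe controllers. By comparing volumes, it has at most $(1+2\kappa_0T)^{d_xd_u}$ elements. Apply Theorem 2 with $\zeta=O_\star(1/T)$. ∎

### A.2 Proof of Theorem 1(b)

Let $K^\circ$ be the gain of $\pi^\circ$. Following Agarwal et al. (2019a), identify $M=(M^{[1]},\dots,M^{[m]})$ with the policy
$$u_t=-K^\circ x_t+\sum_{i=1}^mM^{[i]}w_{t-i},$$
where $w_s=0$ for $s\le0$. Let $\Theta$ be the set of safe $M$ with $\|M^{[i]}\|\le2\kappa_0^2\gamma^{i-1}$ for all $i$. Trajectories are affine in $M$, and on this set they are bounded independently of $m$. The set $\Theta$ is compact and convex, and it contains $0$. Its members satisfy $\|M\|_F^2=O_\star(\min(d_x,d_u))$.

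**Lemma A.1.** *For some $m=O_\star(\log T)$, every $K\in\mathcal K$ has an $M\in\Theta$ with $\|y_t(M)-y_t(K)\|\le O_\star(1/T)$ for all $t$ and all disturbances.*

*Proof.* The controller $K$ is the policy above with infinitely many coefficients $(K^\circ-K)(A-BK)^{i-1}$. These satisfy the norm bounds. Let $\widetilde M$ keep the first $m$ of them.

Truncation changes the feedforward term by $O_\star(\gamma^m)$. Since $K^\circ\in\mathcal K$, the error $\epsilon_t=y_t(\widetilde M)-y_t(K)$ is also $O_\star(\gamma^m)$. Choose $m$ so that $\|\epsilon_t\|\le\delta/T$, and put $M=(1-1/T)\widetilde M$. Then
$$y_t(M)=\Big(1-\frac1T\Big)y_t(K)+\frac1T\big(y_t(\pi^\circ)+(T-1)\epsilon_t\big).$$
This point lies in $\mathcal Y$ by Assumption 1, and it is within $(2R+1)/T$ of $y_t(K)$. ∎

The oracle is constrained ridge regression. Its analysis is the usual log-determinant argument (cf. Hazan et al., 2007).

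**Lemma A.2.** *Let $\Theta\subset\mathbb R^d$ be compact and convex, and suppose $\ell_k(\theta)=\|X_k\theta-\beta_k\|^2\le F$ on $\Theta$. Let $\theta_{k+1}$ minimize $\Psi_k(\theta)=\|\theta\|^2+\sum_{i\le k}\ell_i(\theta)$ over $\Theta$. Put $\Lambda_k=I+\sum_{i\le k}X_i^\top X_i$. Then, for all $\theta\in\Theta$,*
$$\sum_{k=1}^n[\ell_k(\theta_k)-\ell_k(\theta)]\le\|\theta\|^2+F\log\det\Lambda_n.$$

*Proof.* Expand $\Psi_k$ around $\theta_k$ and use first-order optimality of $\theta_k$ for $\Psi_{k-1}$. For $\theta\in\Theta$ this gives
$$\Psi_k(\theta)\ge\Psi_{k-1}(\theta_k)+\ell_k(\theta_k)+\langle\nabla\ell_k(\theta_k),\theta-\theta_k\rangle+(\theta-\theta_k)^\top\Lambda_k(\theta-\theta_k).$$
With $r=X_k\theta_k-\beta_k$, the last two terms sum to at least
$$-r^\top X_k\Lambda_k^{-1}X_k^\top r\ge-F\operatorname{tr}(\Lambda_k^{-1}X_k^\top X_k)\ge-F\log\frac{\det\Lambda_k}{\det\Lambda_{k-1}}.$$
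Take $\theta=\theta_{k+1}$ and sum over $k$. The claim follows from $\Psi_0\ge0$ and the optimality of $\theta_{n+1}$ for $\Psi_n$. ∎

We now prove the theorem. Here $d=md_xd_u$, and the linear part of $M\mapsto q_t(M)$ has norm $O_\star(\sqrt m)$. The windows seen by one copy are disjoint, so $\log\det\Lambda_n\le d\log(1+O_\star(mT))$. By Lemma A.2, each copy has regret
$$O_\star(F\,m\,d_xd_u\log T)=O_\star(d_xd_u\log^3T)$$
against $\Theta$. By Lemma A.1, passing from $\Theta$ to $\mathcal K$ adds $O_\star(1)$ to the regret on the losses $f_j$. Theorem 4 gives the stated bound.

Each update minimizes a convex quadratic over $\Theta$. To describe $\Theta$ explicitly, write $y_t(M)=\sum_{i<t}\Phi_i(M)w_{t-i}$, where each $\Phi_i$ is affine in $M$. For $\mathcal W=[-\bar w,\bar w]^{d_x}$, a facet $\langle v,y\rangle\le\beta$ is always respected exactly when
$$\bar w\sum_{i=1}^{T-1}\|\Phi_i(M)^\top v\|_1\le\beta.$$
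These inequalities and the $m$ operator-norm bounds define $\Theta$. ∎

## Appendix B: Proofs from Section 5

### B.1 Proof of Theorem 6(a)

Run Algorithm 2 with any stabilizing gain in place of $K_\infty$. Let $\ell_j(\pi)=\sum_{t\in I_j}\|Cy_t(\pi)\|^2=O(h)$ and $\eta=T^{-1/3}$. We may assume $T$ is large enough that $h\le T$ and $\eta\ell_j\le1$. Let $p_j$ be the distribution on the $N$ policies proportional to $\exp(-\eta\sum_{i<j}\ell_i)$, and propose its mean $\pi_j$.

As in Xu (2026), we use the gain from averaging. Let $\sigma_j^2$ be the variance of $\ell_j$ under $p_j$, and let
$$V_j=\mathbb E_{p_j}\ell_j-\ell_j(\pi_j)=\sum_{t\in I_j}\mathbb E_{\pi\sim p_j}\|Cy_t(\pi)-Cy_t(\pi_j)\|^2.$$
Cauchy–Schwarz gives $\sigma_j^2\le\mathbb E_{p_j}(\ell_j-\ell_j(\pi_j))^2\le O(h)V_j$.

The inequality $e^z\le1+z+z^2$ for $|z|\le1$, applied to the total weight, gives
$$\sum_j\big[\mathbb E_{p_j}\ell_j-\ell_j(\pi)\big]\le\frac{\log N}\eta+\eta\sum_j\sigma_j^2.$$
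The inequality $|e^z-1|\le2|z|$ on the same range gives $\|p_{j+1}-p_j\|_1\le4\eta\sigma_j$. By Theorem 3, the learner is safe, and its cost exceeds $\sum_j\ell_j(\pi_j)$ by at most $O(1+\eta h\sum_j\sigma_j)$.

Since $\sigma_j=O(h)$, there are constants $c_1,c_2>0$ such that
$$\mathrm{Reg}_T\le\frac{\log N}\eta+O(1)+\sum_j\Big[c_1\eta h\sigma_j-\frac{c_2\sigma_j^2}h\Big]\le\frac{\log N}\eta+O(1+\eta^2h^2T).$$
This is the first claim. The second follows by using the cover from Appendix A.1. ∎

### B.2 Proof of Theorem 6(b)

Take $x=(f^+,f^-,v,z)$, $\mathcal W=[-1,1]^4$, cost $z^2$, constraint $|u|\le1$, and
$$x_{t+1}=(0,\ 0,\ u_t,\ u_t-v_t)+w_t.$$
The controller $u=0$ has margin $1$. The controllers $u=f^+$ and $u=f^-$ are safe. All three closed loops are nilpotent, so these controllers belong to $\mathcal K$ for suitable parameters.

With $w_t=(f^+_{t+1},f^-_{t+1},0,-r_t)$ and $u_0=0$, the total cost is
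$$\sum_{t<T}(u_t-u_{t-1}-r_t)^2.$$
We subtract $\sum_tr_t^2$ from the cost of every controller.

Starting at round $2$, play $n$ cycles of $2\tau$ rounds, with independent uniform signs $\xi_1,\dots,\xi_n$.

- In the first half of cycle $k$, set $r_t=0$ and move $f^\pm$ linearly to $\pm1$.
- In the second half, set $r_t=\xi_k$ and move both $f^\pm$ linearly to $\xi_k$.

Outside the cycles, set $r_t=0$ and hold $f^\pm$ constant.

Let $\mu_k$ and $\mu'_k$ be the learner's inputs at the ends of the two halves. Its cost is at least
$$-2\sum_k\xi_k(\mu_k'-\mu_k)\ge-2n+2\sum_k\xi_k\mu_k.$$
The right side has expectation $-2n$, because $\mu_k$ is independent of $\xi_k$.

The controller $u=f^\pm$ moves by at most $2/\tau$ per round, so its cost is at most $-2n\pm2\sum_k\xi_k+8n/\tau$. Khintchine's inequality gives $\mathbb E|\sum_k\xi_k|\ge\sqrt{n/2}$. The expected regret is therefore at least $\sqrt{2n}-8n/\tau$.

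Take $\tau=\lceil8\sqrt n\rceil$ and the largest $n$ with $2n\tau\le T-2$. Then $n$ is of order $T^{2/3}$, and the expected regret is at least $(\sqrt2-1)\sqrt n=\Omega(T^{1/3})$. ∎
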